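# Learning Sparse Cell Complexes from Edge Flows within a Logarithmic Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flows on a graph can be summarized by attaching polygons to the graph and recording how much circulates around each of them. Hoppe and Schaub introduced the problem of choosing these polygons and left open how to optimize the sparsity $\|B_2\|_0$ of the resulting boundary map. We give approximation guarantees for this problem that hold for every graph and all flows. On a graph with $N$ nodes, a polynomial-time greedy algorithm uses $O(L\log N/\delta)$ nonzero entries to capture a $1-\delta$ fraction of the energy captured by the best complex with $L$ entries. The factor $\log N$ is optimal for greedy selection. With $O(L\log^2N/\delta)$ entries, the residual error is within a factor $1+\delta$ of the optimum. No such error guarantee is possible with triangles alone unless P = NP. Our main tool is a sharp inequality: if a vector-valued flow sums around every cycle to a vector of norm at most the cycle's length, then it is within $O(\sqrt{\log N})$ of a gradient flow on every edge.

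## 1 Introduction

Traffic, payments and data transfers are naturally recorded as flows on the edges of a network. After removing the part explained by node potentials, one is left with flow that circulates. Topological signal processing describes this part by attaching 2-cells to the graph and assigning a circulation to each [3, 4]. The cells are rarely known in advance and have to be learned from the data.

Hoppe and Schaub [1] posed this task with every simple cycle as a possible cell. They proved that minimizing the number of cells is NP-hard and proposed a greedy heuristic. They also considered a second measure of sparsity, the number $\|B_2\|_0$ of nonzero entries of the boundary map, which charges a long cell more than a short one. This measure appears in their dictionary learning formulation and their main experiments, and their conclusion proposes optimizing it directly. A faster heuristic followed in [2]. To our knowledge, no approximation guarantee was known for $\|B_2\|_0$.

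There are good reasons to doubt that one exists. The dictionary of cycles is exponentially large and contains nearly parallel vectors. Moreover, cells can explain much more together than the sum of what they explain separately, so a greedy method may see no reason to pick any of them. For general dictionaries, even polylogarithmic approximation is impossible under a standard complexity assumption [7].

We show that for cycles this joint effect is at most logarithmic per boundary edge, on every graph. Our contributions are the following.

- We prove a sharp $O(\sqrt{\log N})$ inequality comparing single cycles with arbitrary vector-valued circulations, and we find a cycle that witnesses it in polynomial time (Theorem 1).
- We deduce that greedy cell selection captures nearly the optimal energy with a logarithmic increase in $\|B_2\|_0$. For a fixed number of flows, a constant increase suffices (Theorem 2).
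- We obtain nearly optimal loss, however small that loss is, at the price of a second logarithm (Theorem 3).
- We show that the logarithm is necessary for greedy selection, and that polygons are necessary for the loss guarantee unless P = NP (Theorems 4 and 5).

The last point adds a computational argument to the case for cell complexes made in [1]. One can efficiently match the best $n$ triangles with $O(n\log^2N)$ polygons, but not with $n\operatorname{polylog}N$ triangles.

### 1.1 Related work

**Sparse approximation.** Classical guarantees for greedy selection depend on the conditioning of the dictionary [5, 6] or on the $\ell_1$ norm of the target's coefficients [8, 9]. Our convergence argument is the standard one from [8, 9]. The new ingredient is Theorem 1, which supplies the bound that argument needs without any assumption on the data.

**Cycle bases and tree embeddings.** Trees of low stretch yield short cycle bases [10] and cycles with a good ratio of gain to length [11]. Theorem 3 applies this idea using the embeddings of [12, 13]. Those embeddings also give the inequality of Theorem 1 with $\log N$ in place of $\sqrt{\log N}$.

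**Random walks and Hilbert space geometry.** Theorem 1 is akin to the $O(\sqrt{\log N})$ Lipschitz extension theorem of Johnson and Lindenstrauss [14]. The use of reversible Markov chains for extension problems is due to Ball [15]. Bounding heat kernel gradients by entropy increments is a known technique [16, 17], recently used for the localization of electrical flows [18]. We apply it to walks conditioned on both endpoints. Our reweighting step is a variant of iteratively reweighted least squares [19]. The grid example in Theorem 4 adapts an argument of Kislyakov, as discretized by Naor and Schechtman [20].

**Selecting triangles.** Theorem 5 combines the label cover reduction of [21] with an encoding of linear equations by surfaces, in the spirit of [22]. Related hardness results over $\mathbb Z_2$ appear in [23].

### 1.2 Outline

Section 2 fixes notation and Section 3 states the problem. Section 4 describes the algorithms. Section 5 states the results and sketches the arguments. The appendices contain the complete proofs.

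## 2 Background and Preliminaries

**Cells and flows.** Let $\mathcal G$ be a connected simple graph with $N\ge3$ nodes and $E$ oriented edges. Its incidence matrix $B_1$ sends the edge $[u,v]$ to $v-u$. A *cell* $\theta$ is an oriented simple cycle. We identify it with its boundary vector in $\{0,\pm1\}^E$ and write $|\theta|$ for its length. A complex $\mathscr C$ is $\mathcal G$ together with a set of cells, which form the columns of $B_2$. Its *size* is
$$\|B_2\|_0=\sum_{\theta\in\mathscr C}|\theta|.$$

A matrix $X\in\mathbb R^{E\times s}$ holds $s$ flows and has one row $X_e\in\mathbb R^s$ per edge. It is a *circulation* if $B_1X=0$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product, and put $\|X\|_{2,1}=\sum_e\|X_e\|$. Logarithms are natural.

**Flow decomposition.** Every $x\in\ker B_1$ can be written as
$$x=\sum_i a_i\theta_i,\qquad a_i>0,\qquad \sum_i a_i|\theta_i|=\|x\|_1. \tag{1}$$
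To see this, repeatedly subtract the largest possible multiple of a cycle that follows the direction of $x$. This takes polynomial time, and the $a_i$ are integers if $x$ is integral.

**Scores.** As in [1], we rank cells by the flow around them per unit length. For $R\in\mathbb R^{E\times s}$, let
$$\operatorname{score}_R(\theta)=\|R^\top\theta\|/|\theta|.$$

For a *direction* $d\in\mathbb R^s$, let $\theta(d)$ be a cell maximizing $\langle Rd,\theta\rangle/|\theta|$. It can be found with Karp's polynomial-time algorithm for a directed cycle of maximum mean weight [24], giving the two orientations of $e$ the weights $\pm(Rd)_e$. A simple directed cycle of positive mean has at least three edges and hence is a cell. If the maximum is zero, any cell will do. By (1),
$$\langle d,R^\top x\rangle\le \|d\|\,\operatorname{score}_R(\theta(d))\,\|x\|_1\qquad\text{for all }x\in\ker B_1. \tag{2}$$

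## 3 Problem Formulation

We observe flows $F\in\mathbb Q^{E\times s}$. As in [1], the gradient part has been removed, so $B_1F=0$. Let $\operatorname{curl}_{\mathscr C}(F)$ be the columnwise orthogonal projection of $F$ onto the image of $B_2$. Define
$$\operatorname{loss}(\mathscr C)=\|F-\operatorname{curl}_{\mathscr C}(F)\|,\qquad \operatorname{gain}(\mathscr C)=\|\operatorname{curl}_{\mathscr C}(F)\|^2=\|F\|^2-\operatorname{loss}(\mathscr C)^2.$$

With sparsity measured by size, the two problems of [1] become
$$\min_{\mathscr C}\ \|B_2\|_0\quad\text{s.t.}\quad\operatorname{loss}(\mathscr C)\le\varepsilon, \tag{$\mathscr P_1$}$$
$$\min_{\mathscr C}\ \operatorname{loss}(\mathscr C)\quad\text{s.t.}\quad\|B_2\|_0\le L. \tag{$\mathscr P_2$}$$
We write $\operatorname{loss}^*(L)$ and $\operatorname{gain}^*(L)$ for the values of an optimal solution of $(\mathscr P_2)$. Finding such a solution is NP-hard (Appendix C.3).

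## 4 Algorithmic Approach

We use a greedy loop of the kind proposed in [1]. Each iteration computes the residual $R=F-\operatorname{curl}_{\mathscr C}(F)$, obtains candidate cells, and adds the candidate of highest score. The loop stops when the added cells reach a prescribed total length $\ell$, or when no candidate has positive score. The guarantees come from the choice of candidates.

### 4.1 Random walk candidates

Once a direction $d$ is known, $\theta(d)$ is easy to compute. The following *random walk search* produces a polynomial-size list of directions.

1. **Reweight the edges.** For positive weights $w_e$, let $\Omega=R-B_1^\top\Phi$ minimize $\sum_ew_e\|\Omega_e\|^2$ over $\Phi\in\mathbb R^{N\times s}$. Put
$$W=\sum_ew_e,\qquad \sigma^2=\frac1W\sum_ew_e\|\Omega_e\|^2.$$
Start with all $w_e=1$. While some edge has $\|\Omega_e\|>2\sigma$, increase its weight by one and recompute.

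2. **Average the walks between two nodes.** Let $(Z_i)$ be the stationary random walk that stays put with probability $1/2$ and otherwise follows an incident edge chosen in proportion to $w$. Let $J_t\in\mathbb Z^E$ be the signed count of edge traversals in its first $t$ steps. Whenever the conditioning event has positive probability, define
$$\gamma_t(u,v)=\mathbb E[J_t\mid Z_0=u,\ Z_t=v].$$
This is a unit flow from $u$ to $v$. Put $b_t=\frac1t\,\mathbb E\|\gamma_t(Z_0,Z_t)\|_1^2$, and let $T$ be the first power of two with $b_T\le1/16$.

3. **Form circulations.** For $t=1,2,4,\dots,T/2$ and all nodes $u,z,v$ for which the terms are defined, form
$$\Delta_t(u,z,v)=\gamma_t(u,z)+\gamma_t(z,v)-\gamma_{2t}(u,v)\in\ker B_1.$$

4. **Extract a cell.** Let $d$ range over the $s$ coordinate vectors and all nonzero vectors $R^\top\Delta_t(u,z,v)$. Return the cell $\theta(d)$ of highest score.

**Keeping cells short.** Given a budget $L$, let $\mathcal G_z$ be the subgraph induced by the nodes within distance $L/2$ of $z$. We run the search on every $\mathcal G_z$ that contains a cycle and obtain a cell $\theta_z$. If $|\theta_z|\le2L$, it is a candidate.

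Otherwise, we cut $\theta_z$ into $\lceil|\theta_z|/L\rceil$ paths of length at most $L$ and fix a shortest path from $z$ to each cut point. These paths turn each piece into a closed walk of length at most $2L$. We decompose the closed walks by (1) and take the resulting cells as candidates.

### 4.2 Tree candidates

When the optimal loss is tiny compared with $\|F\|$, the largest entries of $F$ need separate treatment. We use the following result of Fakcharoenphol, Rao and Talwar [12], with auxiliary tree nodes removed by [13].

> For every metric $d$ on $N$ points, one can sample in polynomial time an edge-weighted tree on the same points whose metric $d'$ satisfies $d'\ge d$ and $\mathbb E\,d'(u,v)\le O(\log N)\,d(u,v)$ for all $u,v$.

Apply this to the metric of $\mathcal G$ and replace each tree edge by a fixed shortest path in $\mathcal G$. Let $p_v\in\mathbb Z^E$ be the resulting walk from a fixed root to $v$. For $e=[u,v]$, define the circulation $c_e=p_u+e-p_v$. Then, for some $\alpha=O(\log N)$,
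$$\mathbb E\|c_e\|_1\le\alpha,\qquad x=\sum_ex_ec_e\quad\text{for all }x\in\ker B_1. \tag{3}$$
Indeed, $\|c_e\|_1\le1+d'(u,v)$, and the coefficient of each $p_v$ in the sum vanishes by flow conservation.

Decompose every $c_e$ into cells by (1). Let $H$ consist of the $\min\{L,E\}$ edges with the largest $\|F_e\|$. We start the greedy loop from the cells of all $c_e$ with $e\in H$. If their total length exceeds $12\alpha L$, we give up and return no cells. The candidates are the cells of length at most $12\alpha L$ in the decompositions of all the $c_e$.

## 5 Theoretical Considerations

### 5.1 A sharp inequality for cycles

**Theorem 1.** *Suppose $\mathcal G$ contains a cycle, and let $\beta=\min\{\sqrt s,\ 52\sqrt{\log N}\}$. For every $R\in\mathbb R^{E\times s}$, the random walk search returns a cell $\theta$ such that*
$$\langle R,X\rangle\le\beta\,\operatorname{score}_R(\theta)\,\|X\|_{2,1}\qquad\text{for every circulation }X\in\mathbb R^{E\times s}.$$
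*Moreover, its potential $\Phi$ satisfies $\max_e\|(R-B_1^\top\Phi)_e\|\le52\sqrt{\log N}\,\operatorname{score}_R(\theta)$.*

The proof, in Appendix A, has two main parts.

1. The sum of $\Omega$ along the walk is a martingale. Its variance splits orthogonally over the time scales $t=1,2,4,\dots$, and the part at scale $t$ is measured by $R^\top\Delta_t$.
2. Opposite traversals of an edge cancel in $\gamma_t$. What survives is controlled by the rate at which the walk forgets its starting point.

The walk has at most $\log N$ units of information to forget. All time scales together therefore cost a single logarithm in the squared norm.

### 5.2 Approximation guarantees

Put $\lambda=\min\{s,\log N\}$.

**Theorem 2.** *There is an absolute constant $c$ with the following property. For all $\mathcal G$ and $F$ and all positive integers $L$ and $\ell$, the greedy algorithm with random walk candidates, started without cells, returns in deterministic polynomial time a complex of size at most $\ell+2L$ with*
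$$\operatorname{gain}(\mathscr C)\ \ge\ \frac{\ell}{\ell+c\lambda L}\ \operatorname{gain}^*(L).$$
*In particular, size $3L$ gives an $\Omega(1/\lambda)$ fraction of $\operatorname{gain}^*(L)$. For $0<\delta\le1$, size $O(\lambda L/\delta)$ gives a $1-\delta$ fraction.*

**Theorem 3.** *Let $0<\delta\le1$. The greedy algorithm with tree candidates and $\ell=144\alpha^2L/\delta$ returns in polynomial time a complex of size $O(L\log^2N/\delta)$. With probability at least $2/3$,*
$$\operatorname{loss}(\mathscr C)\le(1+\delta)\operatorname{loss}^*(L).$$

Both proofs are in Appendix B. As long as the current complex is worse than the optimum, its residual correlates with the optimal approximation of $F$. Theorem 1, or the identity in (3), turns this correlation into a single good cell.

The theorems also apply to $(\mathscr P_1)$. For $0<\varepsilon<\|F\|$, try $L=1,2,4,\dots$ and keep the first complex with loss at most $(1+\delta)\varepsilon$. Use either Theorem 3, or Theorem 2 with accuracy $\delta\varepsilon^2/\|F\|^2$. With probability at least $2/3$, the size is within a factor
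$$O\!\left(\frac1\delta\min\left\{\lambda\,\frac{\|F\|^2}{\varepsilon^2},\ \log^2N\right\}\right)$$
of the optimum. For a fixed relative error and fixed $\delta$, the factor is $O(\log N)$.

### 5.3 Limits of greedy selection and of triangles

**Theorem 4.** *The order $\sqrt{\log N}$ in Theorem 1 is optimal, even for planar graphs. There are also arbitrarily large planar instances, with budgets $L$, on which the following holds. An algorithm that always adds the cell with the largest increase in gain per boundary edge, among all cells, has gain*
$$O\!\left(\frac{\ell}{L\log N}\right)\operatorname{gain}^*(L)$$
*whenever its size is $\ell\le L\log N$.*

Thus an exhaustive search over all cycles would not improve the worst-case order in Theorem 2.

**Theorem 5.** *Fix $k>0$ and assume P $\ne$ NP. No polynomial-time algorithm can, for every graph and single flow that has loss zero with $n$ triangles, find $O(n\log^kN)$ triangles with loss zero.*

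Since the optimal loss is zero here, Theorem 5 excludes every multiplicative loss guarantee. In contrast, Theorem 3 with $L=3n$ competes with any $n$ triangles. Theorems 4 and 5 are proved in Appendix C.

### 5.4 Worst-case time complexity

The residual is orthogonal to the chosen cells, so a cell of positive score raises the rank of $B_2$. There are therefore at most $E$ iterations.

Appendix A shows that reweighting takes $O(E^2)$ least squares solves and that $T\le N^{O(1)}$. If $P$ is the transition matrix of the walk, the Markov property gives
$$P^{2t}(u,v)\,\gamma_{2t}(u,v)=\sum_zP^t(u,z)P^t(z,v)\big(\gamma_t(u,z)+\gamma_t(z,v)\big).$$
One search thus needs $O(\log N)$ doubling steps and $O(s+N^3\log N)$ maximum mean cycle computations.

All of this can be done in exact arithmetic. Let $D$ be the least common denominator of the entries of $P$. Then $D^tP^t(u,v)$ and the entries of $D^tP^t(u,v)\gamma_t(u,v)$ are integers of absolute value at most $tD^t$. All numbers therefore have polynomial length.

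## 6 Conclusion

When sparsity is measured by the boundary map, flow representation learning has a logarithmic bicriteria approximation for the captured energy. This requires no assumption on the graph, the flows or the lengths of the cells.

Three questions remain. We have shown that the logarithm is optimal for greedy selection, but not that it is optimal for all efficient algorithms. We do not know whether the second logarithm in Theorem 3 is needed. Finally, the constants and running time of the random walk search are large, so a practical version would have to sample its directions and work at limited precision.

## A Proof of the Cycle Inequality

### A.1 Reweighting

**Lemma 6.** *Step 1 ends after $O(E^2)$ updates. At its end, $B_1\operatorname{diag}(w)\Omega=0$ and $\max_e\|\Omega_e\|\le2\sigma$.*

*Proof.* The two properties are the normal equations and the stopping rule. It remains to bound the number of updates. Let $\mathcal E=W\sigma^2$ be the minimum weighted energy and $\mathcal E_0$ its initial value. If $\mathcal E_0=0$, there is no update, so assume $\mathcal E_0>0$.

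Suppose $w_e$ is increased. For every gradient flow $Y$, the normal equations for the old weights show that the new energy of $\Omega-Y$ is
$$\mathcal E+\sum_fw_f\|Y_f\|^2+\|\Omega_e-Y_e\|^2\ \ge\ \mathcal E+\tfrac12\|\Omega_e\|^2\ \ge\ \mathcal E\Big(1+\frac2W\Big).$$
Here we used $w_e\ge1$ and $\|\Omega_e\|^2>4\mathcal E/W$. Since $W$ grows by one, the quantity $\mathcal E/(W(W+1))$ never decreases.

On the other hand, the initial minimizer shows that $\mathcal E\le W\mathcal E_0$ at all times. Hence
$$\frac{\mathcal E_0}{E(E+1)}\le\frac{\mathcal E}{W(W+1)}\le\frac{\mathcal E_0}{W+1},$$
so $W<E(E+1)$. ∎

From now on, $w$ and $\Omega$ have their final values. The walk has stationary distribution $\pi(x)=\sum_{e\ni x}w_e/(2W)$. The function $q(x,y)=\pi(x)P(x,y)$ is symmetric, and it equals $w_e/(4W)$ when $e$ joins $x$ and $y$.

### A.2 Splitting the variance over time scales

Define $a_t=\frac1t\,\mathbb E\|\Omega^\top\gamma_t(Z_0,Z_t)\|^2$.

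**Lemma 7.** *We have $a_1=\sigma^2/2$ and*
$$\mathbb E\|R^\top\Delta_t(Z_0,Z_t,Z_{2t})\|^2=2t\,(a_t-a_{2t}).$$

*Proof.* One step traverses $e$ with probability $w_e/(2W)$, which gives the value of $a_1$.

By the normal equations, the signed value of $\Omega$ on the next step has mean zero at every node. Thus $\mathbb E[\Omega^\top J_t\mid Z_0]=0$. Put
$$U=\Omega^\top\gamma_t(Z_0,Z_t),\qquad U'=\Omega^\top\gamma_t(Z_t,Z_{2t}).$$
By the Markov property, $\mathbb E[U'\mid Z_0,Z_t]=0$. Therefore $\mathbb E\|U+U'\|^2=2t\,a_t$.

The Markov property also gives $U+U'=\mathbb E[\Omega^\top J_{2t}\mid Z_0,Z_t,Z_{2t}]$, and hence
$$\mathbb E[U+U'\mid Z_0,Z_{2t}]=\Omega^\top\gamma_{2t}(Z_0,Z_{2t}).$$
The right side has second moment $2t\,a_{2t}$. Conditional expectation is an orthogonal projection, so $\mathbb E\|\Omega^\top\Delta_t\|^2=2t(a_t-a_{2t})$. Finally, $\Omega^\top\Delta_t=R^\top\Delta_t$ because $B_1\Delta_t=0$. ∎

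### A.3 Bounding the lengths by entropy

**Lemma 8.** $\sum_{j\ge0}b_{2^j}\le28\log N$.

*Proof.* Let $k_i(u,x)=P^i(u,x)/\pi(x)$, which is symmetric by reversibility. For $a,a'\ge0$, put $\eta(a,a')=|a-a'|/(a+a')$, with $\eta(0,0)=0$. Define
$$I_i=\mathbb E\big[\eta\big(k_i(Z_0,Z_i),\,k_i(Z_0,Z_{i+1})\big)^2\big].$$

**Step 1: $\sum_iI_i\le\log N$.** Let $\psi(a)=a\log a$, with $\psi(0)=0$, and put
$$h_i=\sum_{u,x}\pi(u)\pi(x)\,\psi(k_i(u,x)).$$
Jensen's inequality gives $h_i\ge0$. Also, $h_0$ is the entropy of $\pi$, so $h_0\le\log N$.

For $\eta=\eta(a,a')$ we have
$$\frac{\psi(a)+\psi(a')}2-\psi\Big(\frac{a+a'}2\Big)=\frac{a+a'}4\big(\psi(1+\eta)+\psi(1-\eta)\big)\ge\frac{a+a'}4\,\eta^2. \tag{4}$$
The inequality holds because $\psi(1+\eta)+\psi(1-\eta)$ vanishes at zero together with its derivative, and has second derivative at least $2$.

Fix $u$ and abbreviate $k=k_i(u,\cdot)$. Since $P(x,x)=1/2$,
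$$k_{i+1}(u,x)=\sum_{y\ne x}2P(x,y)\,\frac{k(x)+k(y)}2$$
is a convex combination. Convexity of $\psi$, symmetry of $q$ and (4) give
$$\begin{aligned}\sum_x\pi(x)\big[\psi(k(x))-\psi(k_{i+1}(u,x))\big]&\ge\frac12\sum_{x,y}q(x,y)\big(k(x)+k(y)\big)\,\eta(k(x),k(y))^2\\&=\sum_{x,y}q(x,y)\,k(x)\,\eta(k(x),k(y))^2.\end{aligned}$$
The law of $(Z_0,Z_i,Z_{i+1})$ is $\pi(u)k_i(u,x)q(x,y)$. Averaging over $u$ therefore yields $h_i-h_{i+1}\ge I_i$, and the sum telescopes.

**Step 2: cancellation in $\gamma_t$.** Fix $0\le i<t$ and put $j=t-1-i$. Given $Z_0=u$ and $Z_t=v$, the pair $(Z_i,Z_{i+1})$ has law
$$p(x,y)=\frac{k_i(u,x)\,q(x,y)\,k_j(v,y)}{k_t(u,v)}.$$
The contribution of this step to $\gamma_t(u,v)$ has $\ell_1$ norm
$$\sum_{\text{edges }\{x,y\}}|p(x,y)-p(y,x)|=\sum_{x,y}p(x,y)\,\eta\big(p(x,y),p(y,x)\big).$$

For $a,b>0$ and $a',b'\ge0$, we have $\eta(ab,a'b')\le\eta(a,a')+\eta(b,b')$. Indeed, $\eta(a,a')=\tanh\frac12|\log(a'/a)|$, and $\tanh$ is increasing and subadditive on $[0,\infty]$. Since $q$ is symmetric, the norm above is at most the conditional expectation of
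$$\eta\big(k_i(Z_0,Z_i),k_i(Z_0,Z_{i+1})\big)+\eta\big(k_j(Z_t,Z_{i+1}),k_j(Z_t,Z_i)\big).$$
The first term has $L^2$ norm $\sqrt{I_i}$. By time reversal, the second has $L^2$ norm $\sqrt{I_j}$. Conditional expectation contracts $L^2$, so summing over the steps gives
$$\sqrt{t\,b_t}\le2\sum_{i<t}\sqrt{I_i}.$$

**Step 3: summing over scales.** By Cauchy–Schwarz and $\sum_{i<t}(i+1)^{-1/2}\le2\sqrt t$,
$$b_t\le\frac8{\sqrt t}\sum_{i<t}\sqrt{i+1}\;I_i.$$
Sum this over all powers of two. The coefficient of each $I_i$ is at most $8/(1-2^{-1/2})<28$, and Step 1 completes the proof. ∎

### A.4 Proof of Theorem 1

By Lemma 8, at most $448\log N$ powers of two have $b_t>1/16$. Hence $T$ exists and $T\le N^{O(1)}$. By Lemma 6,
$$a_T\le\max_e\|\Omega_e\|^2\,b_T\le\sigma^2/4.$$

Let $\rho$ be the score of the returned cell. For each circulation $\Delta$ formed in step 3 of the search, apply (2) with $d=R^\top\Delta$ and $x=\Delta$. This gives $\|R^\top\Delta\|\le\rho\|\Delta\|_1$. Since $\Delta_t$ is a sum of three terms,
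$$\mathbb E\|\Delta_t(Z_0,Z_t,Z_{2t})\|_1^2\le3\,(t\,b_t+t\,b_t+2t\,b_{2t}).$$
Lemma 7 now gives $a_t-a_{2t}\le3\rho^2(b_t+b_{2t})$. Summing over $t=1,2,4,\dots,T/2$ and using Lemma 8, we obtain
$$\sigma^2/4\le a_1-a_T\le168\,\rho^2\log N.$$

Thus $\max_e\|\Omega_e\|\le2\sigma\le52\rho\sqrt{\log N}$, which is the second claim. For a circulation $X$, it follows that
$$\langle R,X\rangle=\langle\Omega,X\rangle\le52\rho\sqrt{\log N}\,\|X\|_{2,1}.$$
Finally, apply (2) to each column $x_j$ of $X$ with the $j$-th coordinate direction. This gives $\langle R,X\rangle\le\rho\sum_j\|x_j\|_1\le\rho\sqrt s\,\|X\|_{2,1}$. ∎

## B Proofs of the Approximation Guarantees

Fix an optimal complex $\mathscr C^*$ for the budget $L$. Let $S$ be the set of edges of its cells, so $|S|\le L$. Put
$$X=\operatorname{curl}_{\mathscr C^*}(F),\qquad g=\|X\|^2=\operatorname{gain}^*(L),\qquad \varepsilon=\|F-X\|=\operatorname{loss}^*(L).$$
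For the current complex $\mathscr C$, define the *excess*
$$u=\operatorname{loss}(\mathscr C)^2-\varepsilon^2=g-\operatorname{gain}(\mathscr C).$$

**Lemma 9.** *Let $K>0$. Suppose that whenever $u>0$, some candidate has score at least $u/\sqrt K$. If $u_0$ is the initial excess, then the final excess satisfies $u\le0$ or $1/u\ge1/u_0+\ell/K$.*

*Proof.* The excess never increases, so assume it stays positive. The loop then runs until the added length is at least $\ell$.

Subtracting $\theta\theta^\top R/|\theta|$ from $R$ lowers its squared norm by $|\theta|\operatorname{score}_R(\theta)^2$, and the new projection does at least as well. The next excess therefore satisfies $u'\le u-|\theta|u^2/K$. Hence
$$\frac1{u'}-\frac1u\ge\frac{u-u'}{u^2}\ge\frac{|\theta|}K.$$
Sum over the iterations. ∎

### B.1 Proof of Theorem 2

All candidates have length at most $2L$, which gives the size bound. For the gain, assume $g>0$, and let $\rho$ be the best candidate score in some iteration.

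We first show that $\operatorname{score}_R(\theta_z)\le3\rho$ for every $z$. This is clear if $|\theta_z|\le2L$. Otherwise, the closed walks formed from $\theta_z$ sum to $\theta_z$ and have total length at most
$$|\theta_z|+L\lceil|\theta_z|/L\rceil\le3|\theta_z|.$$
By (1) and the triangle inequality, $\|R^\top\theta_z\|\le3\rho|\theta_z|$.

Each connected component of $S$ is a union of cycles, so it has no bridge. Any two of its nodes are joined by two edge-disjoint paths within it, and hence lie within distance $L/2$. The component is therefore contained in some $\mathcal G_z$, and the restriction of $X$ to it is a circulation on $\mathcal G_z$. Applying Theorem 1 to each restriction and summing gives
$$\langle R,X\rangle\le3\beta\rho\,\|X\|_{2,1}\le3\beta\rho\sqrt{Lg}.$$

For a lower bound, put $Y=\operatorname{curl}_{\mathscr C}(F)$. Since $\langle F,X\rangle=g$,
$$\langle R,X\rangle=g-\langle Y,X\rangle\ge g-\tfrac12\big(\|Y\|^2+g\big)=u/2.$$

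Lemma 9 thus applies with $K=36\beta^2Lg$ and $u_0=g$. It yields
$$\operatorname{gain}(\mathscr C)=g-u\ge\frac{\ell}{\ell+36\beta^2L}\,g.$$
As $\beta^2\le52^2\lambda$, the theorem follows with $c=36\cdot52^2$. ∎

### B.2 Proof of Theorem 3

The initial cells have total length at most $12\alpha L$, and the last added cell has length at most $12\alpha L$. The size is therefore at most $24\alpha L+\ell=O(L\log^2N/\delta)$.

We next show that $X$ is small outside $H$. Write $\|\cdot\|_A$ for the norm restricted to the rows in $A$. Since $|S|\le|H|$, we have $|S\setminus H|\le|H\setminus S|$. The choice of $H$, and the fact that $X$ vanishes outside $S$, give
$$\|F\|_{S\setminus H}\le\|F\|_{H\setminus S}=\|F-X\|_{H\setminus S}.$$
Consequently,
$$\|X\|_{S\setminus H}\le\|F-X\|_{S\setminus H}+\|F-X\|_{H\setminus S}\le\sqrt2\,\varepsilon,$$
and so $\sum_{e\in S\setminus H}\|X_e\|\le\sqrt{2L}\,\varepsilon$.

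The sets $H$ and $S$ and the matrix $X$ do not depend on the random tree. By (3) and Markov's inequality, with probability at least $2/3$ both
$$\sum_{e\in H\cup S}\|c_e\|_1\le12\alpha L\qquad\text{and}\qquad\sum_{e\in S\setminus H}\|c_e\|_1\|X_e\|\le6\alpha\sqrt{2L}\,\varepsilon$$
hold. Assume this from now on. The algorithm then does not give up, and every cell of every $c_e$ with $e\in S$ is a candidate.

Consider any iteration, with best candidate score $\rho$, taking $\rho=0$ if there are no candidates. By (3), $X=\sum_{e\in S}c_eX_e^\top$. The initial cells ensure that $R^\top c_e=0$ for $e\in H$. Hence
$$\langle R,X\rangle=\sum_{e\in S\setminus H}\langle R^\top c_e,X_e\rangle\le6\alpha\rho\sqrt{2L}\,\varepsilon.$$
On the other hand, $\langle R,F\rangle=\|R\|^2$, so
$$\langle R,X\rangle\ge\|R\|^2-\varepsilon\|R\|\ge\tfrac12\big(\|R\|^2-\varepsilon^2\big)=u/2.$$

If $\varepsilon=0$, these two bounds show that the initial complex already has loss zero. Otherwise, Lemma 9 applies with $K=288\alpha^2L\varepsilon^2$. The final excess is then at most $K/\ell=2\delta\varepsilon^2$, so the loss is at most $(1+\delta)\varepsilon$. ∎

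## C Proofs of the Lower Bounds

### C.1 Proof of Theorem 4

Take the planar grid with $n\times n$ square faces. Let the columns of $B$ be these faces, oriented counterclockwise. Put $L=4n^2$ and $F_0=B(B^\top B)^{-1}$.

Every cell of the grid is $\theta=\pm B\mathbf 1_A$, where $A$ is the set of faces it encloses. Thus $F_0^\top\theta=\pm\mathbf 1_A$. The bounding rectangle of $\theta$ has perimeter at most $|\theta|$, so $|A|\le|\theta|^2/16$. Every cell therefore has score at most $1/4$.

The matrix $B^\top B$ is the Dirichlet Laplacian on the $n\times n$ array of faces. Its eigenvalues are $4\sin^2\frac{\pi i}{2n+2}+4\sin^2\frac{\pi j}{2n+2}$ for $1\le i,j\le n$. Hence
$$\|F_0\|^2=\operatorname{tr}(B^\top B)^{-1}\ge\frac{n^2}{\pi^2}\sum_{i,j=1}^n\frac1{i^2+j^2}=\Omega(L\log n).$$
The grid has at most $L$ edges, so $\|F_0\|_{2,1}\le\sqrt L\,\|F_0\|$. Taking $R=X=F_0$ shows that any valid factor $\beta$ in Theorem 1 is at least $4\|F_0\|/\sqrt L=\Omega(\sqrt{\log n})$.

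For the second claim, attach $n^3$ otherwise disjoint triangles at one node, so that still $\log N=\Theta(\log n)$. Let $F$ consist of $F_0$, extended by zero, and one further column carrying a unit circulation on every triangle.

As long as only triangles have been chosen, each new cell is orthogonal to the chosen ones. Its increase in gain per edge is then its squared score. This is $1$ for a triangle and at most $1/16$ for a grid cell. The algorithm therefore takes all triangles first, and its gain equals its size $\ell$ for $\ell\le3n^3$. For large $n$, this range includes all $\ell\le L\log N$. The square faces have size $L$ and gain $\|F_0\|^2=\Omega(L\log N)$. ∎

### C.2 Proof of Theorem 5

A label cover instance is a bipartite multigraph with $m$ edges and no isolated nodes, an alphabet of size polynomial in $m$, and a partial map $\tau_e$ on labels for each edge $e=(u,v)$. A labeling satisfies $e$ if $\tau_e$ maps the label of $u$ to that of $v$. For every constant $r>0$, it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most a $\log^{-r}m$ fraction of the edges [25, Corollary 1.4].

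**The linear system.** Let $Ax=y$ consist of the equations
$$\sum_ax_{v,a}=1\quad\text{for each node }v,\qquad \sum_{a:\,\tau_e(a)=b}x_{u,a}-x_{v,b}=0\quad\text{for each }e=(u,v)\text{ and label }b.$$
The entries of $A$ lie in $\{0,\pm1\}$, and the column of $x_{v,a}$ has at most $\deg v+1$ nonzero entries.

**The graph.** For each row $i$, take a separate oriented 3-cycle $z_i$. For each column $j=(v,a)$, take an oriented triangulated sphere with $\Theta(\deg v)$ triangles, of which $\deg v+1$ are pairwise disjoint. A capped tube will do. For each nonzero $A_{ij}$, remove the interior of one of these triangles and glue its boundary to $z_i$. Choose the orientations of the gluings so that the remaining surface $M_j$ has boundary $\sum_iA_{ij}z_i$.

Let $\mathcal G$ be the graph of the barycentric subdivision of the glued complex, with components joined by bridges if necessary. Three pairwise adjacent nodes of a barycentric subdivision form a chain of faces. The triangles of $\mathcal G$ are therefore exactly those of the subdivided surfaces. The flow is $f=\sum_iy_iz_i$, and $\log N=\Theta(\log m)$.

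Suppose a linear combination of triangles has boundary $f$. Each interior edge of $M_j$ lies in exactly two triangles and carries no flow. The combination thus has a constant coefficient $x_j$ on $M_j$, and $Ax=y$. Conversely, every solution of $Ax=y$ gives such a combination.

**The gap.** A satisfying labeling gives a solution that uses $O(m)$ triangles. Now suppose some solution uses at most $Km$ triangles, where $K\ge1$. Let $\Lambda_v=\{a:x_{v,a}\ne0\}$. These sets are nonempty and satisfy
$$\sum_v\deg(v)\,|\Lambda_v|=O(Km).$$
Hence $|\Lambda_u|+|\Lambda_v|=O(K)$ on at least half of the edges. For every $e=(u,v)$ and $b\in\Lambda_v$, the equations provide some $a\in\Lambda_u$ with $\tau_e(a)=b$. Choosing labels independently and uniformly from the sets $\Lambda_v$ therefore satisfies an $\Omega(K^{-2})$ fraction of the edges in expectation.

An algorithm as in the theorem would achieve $K=O(\log^km)$ on satisfiable instances. It would thus solve the gap problem with $r=2k+1$. ∎

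### C.3 NP-hardness of $(\mathscr P_2)$

Take a Max-Cut instance with $n\ge3$ nodes, and let $r_1,\dots,r_n$ be the rows of its signed incidence matrix. For any choice of signs, $\|\sum_i\pm r_i\|^2$ is four times the size of the corresponding cut.

Build a ring of $n$ segments, each consisting of two parallel paths with two edges. Orient all edges along the ring. In segment $i$, give the edges of one path the row $(M,r_i)$ and those of the other the row $(M,-r_i)$. Here $M$ is an integer with $2nM^2>4\sum_i\|r_i\|^2$. This defines a circulation $F$. Put $L=2n$.

Every cell is either the 4-cycle of one segment or a cycle around the ring. All the 4-cycles together have gain $4\sum_i\|r_i\|^2$. A cycle around the ring uses the entire budget and has the larger gain
$$2nM^2+\frac2n\Big\|\sum_i\pm r_i\Big\|^2,$$
where the signs record its choice of paths. An optimal complex therefore determines a maximum cut. ∎
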